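# The tangent kernel outlives correlation at criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the critical initialization of a deep network, the Neural Tangent Kernel (NTK) of a fixed dataset becomes proportional to the output correlation when the width $N$, and then the depth $L$, tend to infinity. We determine how far this relation extends for Gaussian weights. On $D$ well-conditioned inputs of equal norm, it holds at the level of spectra if and only if $DL/N\to0$. When $DL/N\to\tau$, we compute the spectral edges of both matrices. Relative to mean-field theory, the condition number of the correlation grows like $\tau^2e^{\tau+2}$, and that of the NTK like $2.27\ldots\tau^2$. The same contrast holds at fixed width. There the correlation collapses to rank one exponentially fast, while the condition number of the NTK has exact order $L^2$. This growth comes from a single eigenvalue, which obeys an explicit Lévy law. These results establish a self-averaging mechanism suggested by Combette, Pustelnik and Venaille, and show that it leaves an unavoidable quadratic loss.

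## I. Research overview

**Context.** Combette, Pustelnik and Venaille [1] study multilayer perceptrons with `tanh`-like activations at the critical point of [2]. For a fixed dataset, with width sent to infinity before depth, they obtain

$$\Theta_L\longrightarrow \rho_\infty/A. \tag{1}$$

Here $\Theta_L$ is the NTK [3], $\rho_\infty$ is the limiting correlation matrix, and $A$ depends only on the activation. For a scalar output, (1) covers both Gaussian and orthogonal weights.

They leave growing datasets to future work, and they report an unexpected observation. With Gaussian weights, the NTK spectrum is far from that of the network's own correlation matrix, yet close to that of the mean-field reference. They suggest that the NTK self-averages. This paper shows that both matters are governed by one mechanism.

*Focus on correlation –* Products of Gaussian matrices become exponentially ill-conditioned [4]. Li, de Dios Pont, Nica and Roy [5] obtain a free log-normal limit for such products, which describes the last layer of a linear network. The support of this law goes back to Biane [6]. Orthogonal weights suppress the accumulation of finite-width corrections [7, 8].

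*Focus on the Neural Tangent Kernel –* The closest result is due to Fan and Wang [9]. At fixed depth and $D\propto N$, they show that the NTK has the same limiting spectral distribution as a linear combination of the identity and the hidden-layer kernels. They characterize this distribution by recursive equations. A limiting distribution does not control extreme eigenvalues. When $L\propto N$, the analyses [10–12] concern fluctuations of individual entries, and do not give a condition number either.

*Focus on Kesten recursions –* The NTK will reduce to random affine recursions [13]. The matrix recursion, its continuum limit and the evolution of its Stieltjes transform have been studied in probability and mesoscopic physics [14–16]. The scalar recursion is that of a random walk in a Beta environment, for which stationary laws and stable limits are known [17–19]. What is new here is the reduction of the nonlinear network to these recursions, with errors small enough to control every eigenvalue, and the resulting sharp bounds.

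**Contribution.** Theorem 1 keeps the order of limits of [1] but lets the dataset grow. It gives the extreme eigenvalues of the NTK and of the output correlation in closed form. Consequently, (1) extends to $D=o(N/L)$ and no further. Theorem 2 treats fixed width and diverging depth. It shows that the NTK stays polynomially conditioned after the hidden representations have collapsed, with matching upper and lower bounds of order $L^2$.

**Outline.**

- Section II introduces the model.
- Section III computes the spectral edges of a Wishart model.
- Section IV couples the correlation flow to this model.
- Section V identifies the NTK with a depth average and proves Theorem 1.
- Section VI proves Theorem 2.
- Section VII discusses consequences and limitations.

The lemmas are proved in the appendices.

## II. Background and preliminaries

### A. Network architecture and initialization

**Architecture.** For inputs $x^1,\dots,x^D\in\mathbb R^N$, set

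$$h_1^\alpha=x^\alpha,\qquad z_\ell^\alpha=V_\ell h_\ell^\alpha,\qquad h_{\ell+1}^\alpha=\phi(z_\ell^\alpha),\qquad V_\ell=W_\ell/\sqrt N .$$

The parameters are $W_1,\dots,W_{L-1}\in\mathbb R^{N\times N}$ and $W_L\in\mathbb R^{1\times N}$, with independent $\mathcal N(0,1)$ entries. There are no biases. The output is $f^\alpha=z_L^\alpha$, and we write $w=V_L^\top$.

**Activation function.** We assume that $\phi$ is odd and real analytic, with

$$|\phi'|\le1,\qquad\phi'(0)=1,\qquad\phi'''(0)=-A<0.$$

This includes `sine` ($A=1$) and `tanh` ($A=2$), and places the network at the critical point. It implies $|\phi(x)|\le|x|$, $|\phi'(x)-1|\le Cx^2$ and $|\phi'(x)-1+Ax^2/2|\le Cx^4$ on $\mathbb R$.

### B. Correlation and Neural Tangent Kernel: definitions

Let $\Phi_\ell^{\alpha\beta}=\langle h_\ell^\alpha,h_\ell^\beta\rangle/N$, and let $\widehat\rho_\ell$ be $\Phi_\ell$ normalized to have unit diagonal. This is the correlation matrix of the pre-activations at layer $\ell$, given the earlier layers. We call $\widehat\rho_L$ the output correlation.

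With $\Delta_\ell^\alpha=\operatorname{diag}\phi'(z_\ell^\alpha)$, the backward vectors are $b_L^\alpha=1$ and $b_\ell^\alpha=\Delta_\ell^\alpha V_{\ell+1}^\top b_{\ell+1}^\alpha$. Replacing every $\Delta$ by $I$ defines the vectors $\bar b_\ell$. The NTK is

$$\widehat\Theta_L=\sum_{\ell=1}^L\Phi_\ell\circ B_\ell,\qquad B_\ell^{\alpha\beta}=\langle b_\ell^\alpha,b_\ell^\beta\rangle, \tag{2}$$

where $\circ$ is the entrywise product. Matrix norms are operator norms. We use Schur's inequalities: for symmetric $X$ and $Y\succeq0$,

$$\begin{gathered}\lambda_{\min}(X)\operatorname{diag}Y\preceq X\circ Y\preceq\lambda_{\max}(X)\operatorname{diag}Y,\\ \big\|X\circ(\langle u_\alpha,v_\beta\rangle)_{\alpha\beta}\big\|\le\|X\|\max_\alpha|u_\alpha|\max_\beta|v_\beta| .\end{gathered} \tag{3}$$

### C. Dataset and mean-field flow

**The sequential limit.** In Sections III–V, $D=\lfloor\gamma N\rfloor$, where $\gamma=\gamma_L>0$ and $\gamma L\to\tau\in[0,\infty)$. We write $X_{N,L}\to x$ if

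$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P(|X_{N,L}-x|>\epsilon)=0\quad\text{for every }\epsilon>0.$$

**Dataset.** In those sections, $|x^\alpha|^2=qN$, and the input correlation $\rho_1=\widehat\rho_1$ has spectrum in $[1/\Lambda,\Lambda]$. The numbers $q>0$ and $\Lambda\ge1$ are arbitrary but fixed. Constants $c,C$ depend only on $\phi,q,\Lambda,\tau$. The symbol $o(1)$ and the phrase "with high probability" (w.h.p.) refer to $N\to\infty$ at a fixed, large $L$.

**Mean-field recursion.** Let $Z\sim\mathcal N(0,1)$ and $F(s)=\mathbb E\phi(\sqrt sZ)^2$. Then $F(s)<s$ and $F(s)=s-As^2+O(s^3)$. Hence the variances $K_1=q$, $K_{\ell+1}=F(K_\ell)$ satisfy $A\ell K_\ell=1+O(\log\ell/\ell)$ for large $\ell$, as in [1, 2].

Let $a_k(s)$ be the orthonormal Hermite coefficients of $t\mapsto\phi(\sqrt s\,t)/\sqrt{F(s)}$. They vanish for even $k$, and $\sum_k a_k^2=1$. Write this function as $a_1(s)t+\psi_s(t)$. Taylor expansion gives $\psi_s=-\frac{As}6(t^3-3t)+O(s^2)$ in Gaussian $L^p$ norms, and likewise for $\psi_s'$. Since $\phi$ is not linear, uniformly for $0<s\le2q$,

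$$cs\le\|\psi_s\|_2\le Cs,\qquad\|\psi_s'\|_8\le Cs,\qquad|1-a_1|+\sum_{k\ge3}ka_k^2\le Cs^2. \tag{4}$$

By Mehler's formula, the mean-field correlations obey $\rho_{\ell+1}=T_\ell(\rho_\ell)$, where $T_\ell(\rho)=\sum_ka_k(K_\ell)^2\rho^{\circ k}$. By (3) and (4), $T_\ell$ preserves spectral bounds on correlation matrices, and

$$\|T_\ell(\rho)-\rho\|\le C\ell^{-2}\|\rho\|,\qquad\|T_\ell(\rho)-T_\ell(\rho')\|\le(1+C\ell^{-2})\|\rho-\rho'\|. \tag{5}$$

Thus $\rho_\infty$ exists, has spectrum in $[1/\Lambda,\Lambda]$, and satisfies $\|\rho_\ell-\rho_\infty\|\le C/\ell$. For orthogonal inputs, $\rho_\infty=I$.

### D. Aim of this work

For positive definite $X$ and $Y$, let $\kappa(X|Y)$ be the condition number of $Y^{-1/2}XY^{-1/2}$. It equals $1$ exactly when $X$ and $Y$ are proportional. Its logarithm is symmetric and satisfies the triangle inequality. We use it to compare $\widehat\Theta_L$, $\widehat\rho_L$ and $\rho_\infty$. The ordinary condition number $\kappa(\widehat\Theta_L)$ sets the worst-case number of steps of linearized gradient descent.

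## III. Spectral edges of Wishart products and their averages

Let $\mathcal W_1,\mathcal W_2,\dots$ be independent copies of $H^\top H/N$, with $H$ a standard Gaussian $N\times D$ matrix. Put

$$M_0=I,\qquad M_j=\mathcal W_j^{1/2}M_{j-1},\qquad G_j=M_j^\top M_j.$$

For $\tau>0$, define

$$\boxed{\begin{aligned}\lambda_+(\tau)&=\min_{\theta>0}\Big(\frac{\sinh2\theta}{2\theta}+\frac{\tau\cosh^2\theta}{2\theta^2}\Big),\\ \lambda_-(\tau)&=\max_{0<\theta<\pi/2}\Big(\frac{\sin2\theta}{2\theta}-\frac{\tau\cos^2\theta}{2\theta^2}\Big),\end{aligned}} \tag{6}$$

and

$$r_\pm(\tau)=\Big(\frac{s+1}{s-1}\Big)^{\pm1}e^{\tau(\pm s-1)/2},\qquad s=\sqrt{1+4/\tau}. \tag{7}$$

All four are set to $1$ at $\tau=0$.

**Proposition 1.** *Let $n=n_L\ge1$ satisfy $n\gamma\to\tau$. The extreme eigenvalues of $G_n$ converge to $r_\pm(\tau)$, and those of $\frac1n\sum_{j<n}G_j$ converge to $\lambda_\pm(\tau)$. Moreover, $\max_{j\le n}\|M_j^{\pm1}\|\le C$ w.h.p.*

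**One Wishart step.** The proof uses the following classical result. Say that a matrix *converges without outliers* to a measure $\nu$ if its spectral distribution converges to $\nu$ and its extreme eigenvalues converge to the extremes of $\operatorname{supp}\nu$. Write

$$g_\nu(\zeta)=\int\frac{d\nu(t)}{\zeta-t},\qquad y_\nu(\zeta)=\zeta g_\nu(\zeta)-1,\qquad\mathcal M(\zeta)=\zeta\,(1+\gamma y_\nu(\zeta)).$$

Let $\gamma<1$. Suppose $X$ is independent of $\mathcal W$ and converges without outliers to $\nu$, compactly supported in $(0,\infty)$. Then $\mathcal W^{1/2}X\mathcal W^{1/2}$ converges without outliers to some $\nu'$ of the same kind [20, 21]. If $\zeta\notin\operatorname{supp}\nu$ is real and $\mathcal M'(\zeta)>0$, then by [22]

$$\mathcal M(\zeta)\notin\operatorname{supp}\nu',\qquad y_{\nu'}(\mathcal M(\zeta))=y_\nu(\zeta). \tag{8}$$

**Recursion relation.** Assume first that $\tau>0$, and set $X_j=\gamma\sum_{i<j}G_i$. Then $X_1=\gamma I$, and $X_{j+1}$ has the law of $\gamma I+\mathcal W^{1/2}X_j\mathcal W^{1/2}$. So each $X_j$ converges without outliers to some $\nu_j$.

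For a parameter $E\ne0$, start from $y_0=0$, $g_0=E$ and define

$$g_{j+1}=\frac{g_j}{1+\gamma y_j},\qquad y_{j+1}=y_j+\gamma g_{j+1},\qquad\zeta_j=\frac{1+y_j}{g_j}. \tag{9}$$

Then $\zeta_{j+1}=\zeta_j(1+\gamma y_j)+\gamma$, and $\zeta_j\sim1/E$ as $E\to0$.

Call an interval $\mathcal I=(0,E_1]$ or $[E_1,0)$ *admissible* if $1+\gamma y_j>0$ and $\partial_E\zeta_j<0$ on $\mathcal I$ for all $j\le n$. In that case, $\zeta_j(\mathcal I)$ is a half-line disjoint from $\operatorname{supp}\nu_j$, and $g_{\nu_j}(\zeta_j)=g_j$. This is immediate for $j=1$. The induction step is (8), which applies because $\mathcal M'(\zeta_j)=\partial_E\zeta_{j+1}/\partial_E\zeta_j>0$.

**Continuum limit.** Equation (9) is a smooth one-step scheme, with step $\gamma$, for

$$\dot y=g,\qquad\dot g=-gy.$$

It therefore converges together with its $E$-derivative, uniformly on compact sets of $E$ for which the solution exists on $[0,\tau]$. Since $E\zeta_j=(1+y_j)\prod_{i<j}(1+\gamma y_i)$, the quantity $E^2\partial_E\zeta_j$ also converges uniformly, including near $E=0$.

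The flow conserves $g+y^2/2=E$. For $E=2k^2$, its solution is $y=2k\tanh kt$. For $E=-2k^2$ and $kt<\pi/2$, it is $y=-2k\tan kt$. These give, respectively,

$$\zeta_t=\frac{\sinh2kt}{2k}+\frac{\cosh^2kt}{2k^2},\qquad\zeta_t=\frac{\sin2kt}{2k}-\frac{\cos^2kt}{2k^2}.$$

In both cases, differentiation yields

$$-E^2\partial_E\zeta_t=1-k\,p(kt)-\int_0^{kt}p(\theta)\,d\theta, \tag{10}$$

where $p(\theta)=\int_0^\theta2u\sinh2u\,du$ for $E>0$, and $\sinh$ is replaced by $\sin$ for $E<0$.

The right side of (10) decreases in both $k$ and $t$. It is negative for large $k$ in the first case, and at $kt=\pi/2$ in the second. So at $t=\tau$ it has exactly one zero $E_\pm$ on each side of $0$. Setting $\theta=k\tau$ shows that $\zeta_\tau(E_\pm)=\tau\lambda_\pm(\tau)$.

**Location of the edges.** By this monotonicity, every interval with $E_1\in(E_-,E_+)$ is admissible for large $L$. Hence $\operatorname{supp}\nu_n$ is asymptotically contained in $[\tau\lambda_-,\tau\lambda_+]$.

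Conversely, suppose that along a subsequence the support stays at distance at least $\epsilon$ from $\tau\lambda_+$. For $E$ slightly below $E_+$, differentiating $g_{\nu_n}(\zeta_n)=g_n$ gives $|\partial_Eg_n|\le4\epsilon^{-2}|\partial_E\zeta_n|$. Let $L\to\infty$ and then $E\to E_+$. Both $\partial_E\zeta_\tau$ and $\partial_Eg_\tau$ vanish at $E_+$, and so does $\partial_Ey_\tau$, since $y=\zeta g-1$. This contradicts $g+y^2/2=E$. The lower edge is handled identically.

**The product.** For $G_j$ there is no shift by $\gamma$. The same argument applies with $y_j=E$ and $\zeta_j=(1+1/E)(1+\gamma E)^j$. Now

$$-E^2\partial_E\zeta_t=e^{tE}\big(1-tE(1+E)\big).$$

Its zeros at $t=\tau$ are $E_\pm=(-1\pm s)/2$, which gives (7). The final contradiction is with $\partial_Ey=1$.

Fixing one $E$ in $(0,E_+)$ and one in $(E_-,-1)$ bounds the spectra of all $G_j$, $j\le n$, away from $0$ and $\infty$. Finally, if $\tau=0$, every $E_1$ is admissible. Letting $|E_1|\to\infty$ gives $\max_{j\le n}\|G_j-I\|\to0$. This proves Proposition 1. ∎

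## IV. Flow of correlation on a growing dataset

Let $\Xi_\ell$ be the $N\times D$ matrix with columns $z_\ell^\alpha/\sqrt{\Phi_\ell^{\alpha\alpha}}$. Given the earlier layers, its rows are independent $\mathcal N(0,\widehat\rho_\ell)$ vectors. Sampling them perturbs the correlation by order $\sqrt\gamma$. At criticality, the further noise caused by $\phi$ is smaller by a factor $\ell$.

**Lemma 1** (Appendix B). *Fix $\Lambda'$. W.h.p., for every $\ell<L$ such that $\widehat\rho_\ell$ has spectrum in $[1/\Lambda',\Lambda']$,*

$$\|\widehat\rho_{\ell+1}-T_\ell(\widehat\rho_\ell)\|\le C_{\Lambda'}\sqrt\gamma, \tag{11}$$

$$\|\widehat\rho_{\ell+1}-\Xi_\ell^\top\Xi_\ell/N\|\le C_{\Lambda'}\big(\sqrt\gamma\,\ell^{-1}+\ell^{-2}\big). \tag{12}$$

**Proposition 2.** *Let $m=\lceil L^{1/4}\rceil$ and $n=L-m$. The network can be coupled to the Wishart model so that, w.h.p., $\max_\ell\|\widehat\rho_\ell\|\le C$ and*

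$$\max_{0\le j\le n}\big\|\widehat\rho_{m+j}-\rho_\infty^{1/2}G_j\rho_\infty^{1/2}\big\|\le CL^{-1/4}. \tag{13}$$

**The first $m$ layers.** Induction using (5) and (11), with $\Lambda'=2\Lambda$, gives $\|\widehat\rho_\ell-\rho_\ell\|\le C\ell\sqrt\gamma$ for $\ell\le m$. Since $\gamma\le C/L$, we get $\|\widehat\rho_m-\rho_\infty\|\le CL^{-1/4}$.

**The remaining layers.** We construct factorizations $\widehat\rho_{m+j}=R_j^\top R_j$, starting from $R_0=\widehat\rho_m^{1/2}$. With $\ell=m+j$, define

$$\mathcal W_{j+1}=\frac{R_j^{-\top}\Xi_\ell^\top\Xi_\ell R_j^{-1}}N,\qquad\widetilde R=\mathcal W_{j+1}^{1/2}R_j,$$

$$I+e_j=\big(\widetilde R^{-\top}\widehat\rho_{\ell+1}\widetilde R^{-1}\big)^{1/2},\qquad R_{j+1}=(I+e_j)\widetilde R .$$

Given the past, $\Xi_\ell R_j^{-1}$ is standard Gaussian. So the $\mathcal W_j$ are independent Wishart matrices. Should some $R_j$ be singular, we draw the remaining ones independently.

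Write $R_j=M_jS_j$. Then

$$S_{j+1}=(I+M_{j+1}^{-1}e_jM_{j+1})S_j.$$

Work on the event $\max_j\|M_j^{\pm1}\|\le C$ of Proposition 1. As long as $\|S_jS_0^{-1}-I\|\le1/2$, the matrices $R_j$, $\widetilde R=M_{j+1}S_j$ and their inverses are bounded by a constant. Since $\widetilde R^\top\widetilde R=\Xi_\ell^\top\Xi_\ell/N$, (12) gives

$$\|e_j\|\le C(\sqrt\gamma\,\ell^{-1}+\ell^{-2}).$$

These bounds sum to at most $C(\sqrt\gamma\log L+1/m)\le CL^{-1/4}$. For large $L$, induction thus gives $\|S_jS_0^{-1}-I\|\le CL^{-1/4}$ for all $j\le n$.

The square root is Lipschitz on matrices bounded below by a positive constant, so $S_0=\rho_\infty^{1/2}+O(L^{-1/4})$. As $\widehat\rho_{m+j}=S_j^\top G_jS_j$, this proves (13). ∎

## V. Self-averaging and the breakdown of the correlation–NTK relation

### A. The NTK is the depth average of the correlation

**Lemma 2** (Appendix A). *At fixed $L$, in probability and uniformly over $\alpha\le D$, we have $\Phi_\ell^{\alpha\alpha}\to K_\ell$, $|\bar b_\ell|^2\to1$, and*

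$$|b_\ell^\alpha|^2\to\prod_{j=\ell}^{L-1}\mathbb E\big[\phi'(\sqrt{K_j}Z)^2\big],\qquad\langle b_\ell^\alpha,\bar b_\ell\rangle\to\prod_{j=\ell}^{L-1}\mathbb E\big[\phi'(\sqrt{K_j}Z)\big].$$

Set $v_\ell^\alpha=\sqrt{\Phi_\ell^{\alpha\alpha}/K_L}\;b_\ell^\alpha$. The $\ell$-th term of (2) is then $K_L\,\widehat\rho_\ell\circ(\langle v_\ell^\alpha,v_\ell^\beta\rangle)$.

The two expectations in Lemma 2 equal $(K_{j+1}/K_j)\sum_kka_k(K_j)^2$ and $\sqrt{K_{j+1}/K_j}\,a_1(K_j)$. The ratios telescope, so by (4),

$$|v_\ell^\alpha-\bar b_\ell|^2\to\prod_{j=\ell}^{L-1}\sum_kka_k(K_j)^2-2\prod_{j=\ell}^{L-1}a_1(K_j)+1\le\frac C\ell .$$

Next, write

$$\langle v_\ell^\alpha,v_\ell^\beta\rangle=|\bar b_\ell|^2+\langle v_\ell^\alpha-\bar b_\ell,v_\ell^\beta\rangle+\langle\bar b_\ell,v_\ell^\beta-\bar b_\ell\rangle.$$

By (3), the entrywise product of $\widehat\rho_\ell$ with each of the last two terms has norm at most $C\ell^{-1/2}\|\widehat\rho_\ell\|$. Summing over $\ell$ and using $ALK_L=1+O(\log L/L)$, we obtain w.h.p.

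$$\boxed{\ \Big\|A\widehat\Theta_L-\frac1L\sum_{\ell=1}^L\widehat\rho_\ell\Big\|\le CL^{-1/2}.\ } \tag{14}$$

This is the self-averaging mechanism. The NTK averages the whole random path of the correlation, while $\widehat\rho_L$ is only its endpoint.

### B. Exact conditioning

Equations (13) and (14) give, w.h.p. and in operator norm,

$$A\rho_\infty^{-1/2}\widehat\Theta_L\rho_\infty^{-1/2}=\frac1n\sum_{j<n}G_j+O(L^{-1/4}),\qquad\rho_\infty^{-1/2}\widehat\rho_L\rho_\infty^{-1/2}=G_n+O(L^{-1/4}).$$

Proposition 1 now proves the first main result.

**Theorem 1.** *Consider any datasets as in Section II C, with $\gamma L\to\tau<\infty$. In the sequential limit, the extreme eigenvalues of $A\rho_\infty^{-1}\widehat\Theta_L$ converge to $\lambda_\pm(\tau)$, and those of $\rho_\infty^{-1}\widehat\rho_L$ converge to $r_\pm(\tau)$. In particular,*

$$\boxed{\ \kappa(\widehat\Theta_L|\rho_\infty)\to\kappa_\Theta(\tau):=\frac{\lambda_+(\tau)}{\lambda_-(\tau)},\qquad\kappa(\widehat\rho_L|\rho_\infty)\to\kappa_\rho(\tau):=\frac{r_+(\tau)}{r_-(\tau)}.\ }$$

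These limits depend on neither the activation nor the dataset.

**Small and large $\tau$.** As $\tau\to0$, we have $r_\pm=1\pm2\sqrt\tau+O(\tau)$ and $\lambda_\pm=1\pm2\sqrt{\tau/3}+O(\tau)$. Averaging then narrows the spectrum by a factor $\sqrt3$.

For large $\tau$, let $c_0=\min_{\theta>0}\cosh\theta/\theta=1.5088\ldots$. From (6), $\lambda_+\ge1+c_0^2\tau/2$ and $\lambda_+\sim c_0^2\tau/2$. With $u=\cos\theta/\theta$, the function defining $\lambda_-$ is $u\sin\theta-\tau u^2/2\le1/(2\tau)$. The choice $u=1/\tau$ attains this bound asymptotically. Therefore

$$\kappa_\Theta(\tau)\ge2\tau+c_0^2\tau^2\quad(\tau>0),\qquad\kappa_\Theta(\tau)\sim c_0^2\tau^2,\quad\kappa_\rho(\tau)\sim\tau^2e^{\tau+2}\quad(\tau\to\infty).$$

Evaluating (6) and (7) gives:

| $\tau=DL/N$ | NTK, $\kappa_\Theta$ | Correlation, $\kappa_\rho$ |
|---|---|---|
| 1 | 9.3 | 64 |
| 10 | 276 | $2.0\times10^7$ |

### C. The sharp threshold

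**Corollary.** *Allow any sequence $\gamma_L\in(0,1)$, with the same hypotheses on the inputs. Each of $\kappa(\widehat\Theta_L|\rho_\infty)$ and $\kappa(\widehat\Theta_L|\widehat\rho_L)$ tends to $1$ if and only if $\gamma_LL\to0$.*

*Proof.* Sufficiency is Theorem 1 with $\tau=0$.

For necessity, suppose that $\gamma L\ge\tau>0$ along a subsequence. Deleting inputs preserves our hypotheses and cannot increase $\kappa(\cdot|\cdot)$. We may thus assume that $\gamma L=\tau$. By (6), $\kappa_\Theta(\tau)>1$, which settles the first case.

For the second, apply Weyl's inequalities to $\frac1n\sum_jG_j$. By Proposition 1,

$$\lambda_+(\tau)\le\frac1\tau\int_0^\tau r_+(t)\,dt,\qquad\lambda_-(\tau)\ge\frac1\tau\int_0^\tau r_-(t)\,dt.$$

Since $r_+$ is strictly increasing and $r_-$ strictly decreasing, $\kappa_\Theta<\kappa_\rho$. By the triangle inequality, $\kappa(\widehat\Theta_L|\widehat\rho_L)$ is asymptotically at least $\kappa_\rho/\kappa_\Theta>1$. ∎

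So no other proportionality constant can rescue (1) beyond this threshold. The mismatch between the NTK and the network's own correlation grows at least like $e^\tau$, although $L/N\to0$ throughout.

## VI. Fixed width: the NTK survives the collapse of correlation

Now fix $2\le D\le N$ and any linearly independent inputs. We use one sequence $V_1,V_2,\dots$ of hidden matrices and one readout $w$ for all depths.

Call a random sequence *exponentially small* if it is almost surely $O(e^{-c\ell})$ for some $c>0$. Call it *subexponential* if it is almost surely at most $e^{o(\ell)}$. By Borel–Cantelli, identically distributed variables with $\mathbb E\log^+<\infty$ form a subexponential sequence.

### A. The linear network

Fix a unit vector $u_0$, and set $u_\ell=V_\ell u_{\ell-1}$ and $\bar f=\langle w,u_{L-1}\rangle$. The squared parameter gradient of this linear network is

$$|\nabla\bar f|^2=\bar f^2\sum_{\ell=1}^LU_\ell,\qquad U_\ell=\frac{|\bar b_\ell|^2|u_{\ell-1}|^2}{N\bar f^2}.$$

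Let $Z=\sqrt N\bar f/|u_{L-1}|$ and $\xi_\ell=N|u_\ell|^2/|u_{\ell-1}|^2$. These variables are independent, with laws $\mathcal N(0,1)$ and $\chi^2_N$.

Given $(u_j)$ and $\bar f$, the restrictions of the matrices $V_{\ell+1}$ to $u_\ell^\perp$ remain independent and Gaussian. Also $\langle\bar b_\ell,u_\ell\rangle=\bar f$. Revealing these restrictions from the output backwards gives

$$|\bar b_\ell|^2=\frac{\bar f^2}{|u_\ell|^2}+\frac{\xi_\ell'}N|\bar b_{\ell+1}|^2,$$

where the $\xi'_\ell\sim\chi^2_{N-1}$ are independent of each other and of $Z$ and $(\xi_j)$. Hence

$$U_L=Z^{-2},\qquad U_\ell=\frac{1+\xi_\ell'U_{\ell+1}}{\xi_\ell}. \tag{15}$$

**Lemma 3** (Appendix C). *As $L\to\infty$, $L^{-2}\sum_\ell U_\ell$ converges in law to $c_N^2/Z^2$, where*

$$c_N=\frac{2\,\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}\int_0^1\frac{u^{N-2}}{1+u}\,du .$$

For large $N$, $c_N^2\sim1/(2\pi N)$.

### B. Comparison with the nonlinear network

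The next two lemmas are proved in Appendix D.

**Lemma 4.** *Let $v_{\ell+1}=V_{\ell+1}\tilde v_\ell$, where $v_\ell$ and $\tilde v_\ell$ are nonzero functions of $V_1,\dots,V_\ell$. Suppose $|\tilde v_\ell-v_\ell|/|v_\ell|$ is exponentially small. Then there is a random $a\ne0$ such that $|\tilde v_\ell-au_\ell|/|u_\ell|$ is exponentially small.*

**Lemma 5.** *The variables $Y_j=\sup_{k\ge j}\|V_k\cdots V_{j+1}\|\,|u_j|/|u_k|$ are finite and subexponential.*

**Forward pass.** We have $|z_\ell^\alpha|\le|x^\alpha|\prod_{j\le\ell}|V_jh_j^\alpha|/|h_j^\alpha|$. The factors are independent with law $\chi_N/\sqrt N$, whose logarithm has negative mean. So $|z_\ell^\alpha|$ is exponentially small. The same is then true of $|\phi(z_\ell^\alpha)-z_\ell^\alpha|/|z_\ell^\alpha|$ and of $\epsilon_\ell=\max_\alpha\|\Delta_\ell^\alpha-I\|$.

By analyticity, $\phi$ and $\phi'$ almost surely vanish at no pre-activation. Lemma 4 thus provides $a_\alpha\ne0$ such that

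$$|h_{\ell+1}^\alpha-a_\alpha u_\ell|/|u_\ell|\quad\text{is exponentially small.} \tag{16}$$

In particular, $\widehat\rho_L$ is exponentially close to a rank-one matrix. Moreover, $\bar f/|u_{L-1}|\sim\mathcal N(0,1/N)$. With $a=(a_\alpha)$ and $f=(f^\alpha)$, it follows that $|f|^2/(|a|^2\bar f^2)\to1$ in probability.

**Backward pass.** In $b_\ell^\alpha$, expand each $\Delta_j^\alpha$ as $I+(\Delta_j^\alpha-I)$. Bound each uninterrupted product $V_k\cdots V_{j+1}$ by $Y_j|u_k|/|u_j|$. The ratios telescope, and for $\ell<L$ we find

$$|\bar b_\ell|\le|w|\,Y_\ell\frac{|u_{L-1}|}{|u_\ell|},\qquad|b_\ell^\alpha-\bar b_\ell|\le|w|\,Y_\ell\frac{|u_{L-1}|}{|u_\ell|}\Big(\prod_{j\ge\ell}(1+\epsilon_jY_j)-1\Big).$$

By Lemma 5, the last bracket is exponentially small. The ratio $|u_{\ell-1}|/|u_\ell|$ is subexponential.

The gradient with respect to $W_\ell$ is $b_\ell^\alpha h_\ell^{\alpha\top}/\sqrt N$. By these bounds and (16), it differs from $a_\alpha\bar b_\ell u_{\ell-1}^\top/\sqrt N$ by at most $|u_{L-1}|$ times an exponentially small sequence in $\ell$, uniformly in $L$. For $\ell=L$, this is (16) itself. Summing over layers gives, almost surely,

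$$\nabla f^\alpha=a_\alpha\nabla\bar f+O(|u_{L-1}|).$$

Let $\mu_1\ge\dots\ge\mu_D$ be the eigenvalues of $\widehat\Theta_L$. Weyl's inequality for singular values gives

$$\sqrt{\mu_1}=|a|\,|\nabla\bar f|+O(|u_{L-1}|),\qquad\sqrt{\mu_2}=O(|u_{L-1}|). \tag{17}$$

**The smallest eigenvalue.** Keep only the first term of (2). By (3), $\mu_D\ge\lambda_{\min}(\Phi_1)\min_\alpha|b_1^\alpha|^2$, and $\lambda_{\min}(\Phi_1)>0$. Apply Lemma 4 with $v_1=u_0$ and $\tilde v_\ell=\Delta_\ell^\alpha v_\ell$. It provides $a'_\alpha\neq0$ with

$$|b_1^\alpha|\ge|\langle b_1^\alpha,u_0\rangle|=|\langle w,\tilde v_{L-1}\rangle|=|a_\alpha'\bar f|+o(|u_{L-1}|). \tag{18}$$

Together with Lemma 3, equations (16)–(18) prove the second main result.

**Theorem 2.** *Fix $2\le D\le N$ and linearly independent inputs, and let $L\to\infty$.*

1. *Almost surely, all eigenvalues of $\widehat\rho_L$ except the largest decay exponentially in $L$.*
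2. *For $2\le k\le D$, the laws of $\mu_k/|f|^2$ are tight in $(0,\infty)$.*
3. *The largest eigenvalue satisfies*

$$\boxed{\ \frac{\mu_1}{L^2|f|^2}\ \xrightarrow{\ \mathrm{law}\ }\ \frac{c_N^2}{Z^2},\qquad Z\sim\mathcal N(0,1).\ }$$

*In particular, for each $\epsilon>0$ there is $C$ such that, for all large $L$, with probability at least $1-\epsilon$,*

$$C^{-1}L^2\le\kappa(\widehat\Theta_L)\le CL^2\qquad\text{and}\qquad\mu_2/\mu_D\le C.$$

## VII. Discussion

**Summary.** With Gaussian weights, the correlation–NTK relation of [1] extends to growing datasets exactly when the width dominates the product of sample size and depth. Beyond that point, in both regimes studied here, the conditioning of the correlation deteriorates exponentially and that of the NTK quadratically.

**Implications for learning.** The quadratic laws are lower bounds for the linearized dynamics. At any stable learning rate, halving a residual along the last eigenvector takes at least a constant times $\kappa(\widehat\Theta_L)$ steps. This is of order $(DL/N)^2$ for large $\tau$ in Theorem 1, and of order $L^2$ in Theorem 2.

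The matching upper bounds show that the output correlation greatly overstates this cost. By the min-max principle, Theorem 1 asymptotically confines every ratio of ordered eigenvalues of $A\widehat\Theta_L$ and $\rho_\infty$ to $[\lambda_-,\lambda_+]$. For orthogonal inputs, the corresponding ratios for $\widehat\rho_L$ reach $r_-\sim e^{-\tau-1}/\tau$. This is the pattern reported in [1].

**Limitations and perspectives.** The experiment in [1] uses Fourier features with $D=N$ and $L/N=1/2$, so it lies outside both regimes. Theorem 1 needs equal input norms and a well-conditioned input correlation, and it takes width to infinity first. Orthogonal weights are not treated. All statements concern initialization, and we do not claim that the kernel stays frozen during training. At fixed width, its overall scale $|f|^2$ is exponentially small, so the learning rate must be rescaled accordingly.

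## References

1. A. Combette, N. Pustelnik, A. Venaille, *Correlation flow governs learning at criticality*, arXiv:2608.08350.
2. D. Roberts, S. Yaida, B. Hanin, *The Principles of Deep Learning Theory*, Cambridge University Press (2022).
3. A. Jacot, F. Gabriel, C. Hongler, NeurIPS (2018).
4. C. M. Newman, Commun. Math. Phys. 103 (1986).
5. M. Li, J. de Dios Pont, M. Nica, D. M. Roy, arXiv:2606.30831.
6. P. Biane, J. Funct. Anal. 144 (1997).
7. H. Day, Y. Kahn, D. Roberts, arXiv:2310.07765.
8. M. Guillen, J. E. Gerken, arXiv:2605.06563.
9. Z. Fan, Z. Wang, NeurIPS (2020), arXiv:2005.11879.
10. B. Hanin, M. Nica, ICLR (2020).
11. M. Seleznova, G. Kutyniok, ICML (2022), arXiv:2202.00553.
12. M. Matveev, P. Esser, G. Kutyniok, M. Seleznova, arXiv:2611.25624.
13. H. Kesten, Acta Math. 131 (1973).
14. B. Rider, B. Valkó, *Matrix Dufresne identities*, IMRN (2016).
15. A. Ossipov, Phys. Rev. Lett. 121 (2018).
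16. T. Gautié, J.-P. Bouchaud, P. Le Doussal, arXiv:2101.08082.
17. H. Kesten, M. Kozlov, F. Spitzer, Compositio Math. 30 (1975).
18. J.-F. Chamayou, G. Letac, J. Theoret. Probab. 4 (1991).
19. N. Enriquez, C. Sabot, O. Zindy, Ann. Inst. Fourier 59 (2009).
20. J. W. Silverstein, J. Multivariate Anal. 55 (1995).
21. Z. D. Bai, J. W. Silverstein, Ann. Probab. 26 (1998), Theorem 1.1 and its corollary.
22. J. W. Silverstein, S.-I. Choi, J. Multivariate Anal. 54 (1995), Section 4.
23. G. Yang, arXiv:1902.04760.
24. K. Tikhomirov, IMRN (2018), arXiv:1606.03557, Corollary 2.
25. G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206 (1986).
26. K. Bartkiewicz, A. Jakubowski, T. Mikosch, O. Wintenberger, Probab. Theory Related Fields 150 (2011).

## Appendix A: Single-input concentration

We prove Lemma 2. By a union bound, it suffices to show that for one input, each deviation of size $\epsilon$ has probability at most $C_{L,\epsilon}e^{-c_{L,\epsilon}N}$. We call such events negligible.

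**Forward pass.** Given the earlier layers, $z_\ell$ has independent $\mathcal N(0,|h_\ell|^2/N)$ entries. Apply Bernstein's inequality layer by layer. Outside negligible events, $|h_\ell|^2/N$, $\operatorname{Tr}\Delta_\ell/N$ and $\operatorname{Tr}\Delta_\ell^2/N$ are within $\epsilon$ of their mean-field values.

**Backward pass.** We use Gaussian conditioning, as in [23]. For $j<L$, let $P_j$ project onto $h_j$, let $V_j'$ be an independent copy of $V_j$, and set

$$\widetilde V_j=V_j(I-P_j)+V_j'P_j.$$

Given the past, $\widetilde V_j$ has the law of $V_j$ and is independent of $z_j$. The conditional law of $z_j$ depends only on $z_{j-1}$. So the $\widetilde V_j$ are independent of each other and of the whole forward pass.

Write $b_\ell=J^\top w$, with $J=\Delta_{L-1}V_{L-1}\cdots V_{\ell+1}\Delta_\ell$. Replacing each $V_j$ by $\widetilde V_j$ changes $J$ by a matrix of rank at most $L$. Outside a negligible event, this matrix has norm at most $2\cdot3^L$. It is independent of $w\sim\mathcal N(0,I/N)$. Hence $b_\ell$ changes by at most $\epsilon$ outside a negligible event, and so does $\bar b_\ell$.

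After this replacement, condition on the forward pass and on the later matrices. The coordinates of $(\widetilde V_{\ell+1}^\top b_{\ell+1},\widetilde V_{\ell+1}^\top\bar b_{\ell+1})$ are independent Gaussian pairs, with $\widetilde V_L=w^\top$. Their covariance is the Gram matrix of $(b_{\ell+1},\bar b_{\ell+1})$ divided by $N$.

By Bernstein's inequality, one backward step multiplies $|b|^2$, $\langle b,\bar b\rangle$ and $|\bar b|^2$ by $\operatorname{Tr}\Delta_\ell^2/N$, $\operatorname{Tr}\Delta_\ell/N$ and $1$, respectively. The additive error is at most $\epsilon$ outside a negligible event. Backward induction completes the proof. ∎

## Appendix B: One layer in operator norm

We prove Lemma 1 from two published inequalities.

- *Covariance estimation* [24]. Let $Y_1,\dots,Y_N$ be independent copies of a centered vector in $\mathbb R^d$ with identity covariance, where $N\ge2d$. Suppose $\mathbb E\langle Y_1,v\rangle^8\le B$ for all unit $v$. Then, for an absolute constant $C$ and with probability at least $1-1/d$,
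$$\Big\|\frac1N\sum_iY_iY_i^\top-I\Big\|\le C\Big(\frac{\max_i|Y_i|^2}N+B^{1/4}\sqrt{d/N}\Big).$$
- *Gaussian Poincaré inequality* [25]. For a Lipschitz function $G$ of a standard Gaussian vector, $\|G-\mathbb EG\|_8\le C\,\||\nabla G|\|_8$, with $C$ independent of the dimension.

**Covariance of the nonlinear part.** Condition on the earlier layers. By Lemma 2, we may assume that $s_\alpha=\Phi_\ell^{\alpha\alpha}=K_\ell+o(1)$ uniformly. Let $\xi$ be a row of $\Xi_\ell$, and put $\psi=(\psi_{s_\alpha}(\xi_\alpha))_\alpha$. By Mehler's formula, $\psi$ is centered and uncorrelated with $\xi$, and its covariance is

$$\Sigma=\sum_{k\ge3}\mathbf a_k\,\widehat\rho_\ell^{\,\circ k}\,\mathbf a_k,\qquad\mathbf a_k=\operatorname{diag}\big(a_k(s_\alpha)\big).$$

By (3) and (4),

$$c\ell^{-2}I\preceq\Sigma\preceq\Lambda'\max_\alpha\|\psi_{s_\alpha}\|_2^2\,I\preceq C\ell^{-2}I.$$

The middle bound also applies to the differences $\psi_{s_\alpha}-\psi_{K_\ell}$, which tend to $0$ in $L^2$. Hence $\Sigma=\sum_{k\ge3}a_k(K_\ell)^2\widehat\rho_\ell^{\,\circ k}+o(1)$.

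**Moment bounds.** For a unit vector $v$, the Poincaré and Minkowski inequalities give

$$\|\langle v,\psi\rangle\|_8\le C\sqrt{\Lambda'}\,\Big\|\sum_\alpha v_\alpha^2\psi_{s_\alpha}'(\xi_\alpha)^2\Big\|_4^{1/2}\le C/\ell .$$

So $Y=(\widehat\rho_\ell^{-1/2}\xi,\Sigma^{-1/2}\psi)\in\mathbb R^{2D}$ has identity covariance, and the eighth moments of its marginals are bounded independently of $\ell$.

The vector $Y$ is also a Lipschitz function of a standard Gaussian vector, with a constant independent of $N$. Gaussian concentration gives $\max_i|Y_i|\le\sqrt{2D}+O_\ell(\sqrt{\log N})\le2\sqrt D$ w.h.p.

**Conclusion.** Let $\Psi$ be the matrix whose rows are the $N$ copies of $\psi$. For $\gamma\le1/4$, the covariance estimate yields

$$\Big\|\frac{\Xi_\ell^\top\Xi_\ell}N-\widehat\rho_\ell\Big\|\le C\sqrt\gamma,\qquad\Big\|\frac{\Xi_\ell^\top\Psi}N\Big\|\le\frac{C\sqrt\gamma}\ell,\qquad\Big\|\frac{\Psi^\top\Psi}N-\Sigma\Big\|\le\frac{C\sqrt\gamma}{\ell^2}.$$

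The columns of $\Xi_\ell\mathbf a_1+\Psi$ are $h_{\ell+1}^\alpha/\sqrt{F(s_\alpha)}$. By Lemma 2, their squared norms are $N(1+o(1))$ uniformly. Therefore

$$\widehat\rho_{\ell+1}=a_1(K_\ell)^2\,\frac{\Xi_\ell^\top\Xi_\ell}N+\sum_{k\ge3}a_k(K_\ell)^2\widehat\rho_\ell^{\,\circ k}+O(\sqrt\gamma/\ell)+o(1).$$

The first of the three estimates gives (11), and (4) gives (12). ∎

## Appendix C: The Lévy limit

We prove Lemma 3. The argument combines the beta–gamma identities of [18] with a telescoping method in the spirit of [26].

**Stationarity.** Let $Z\sim\mathcal N(0,1)$, $\xi\sim\chi_N^2$ and $\xi'\sim\chi_{N-1}^2$ be independent. The variable $\mathcal R=(Z^2+\xi')/Z^2$ is independent of $Z^2+\xi'\sim\chi_N^2$. So $\mathcal R/\xi$ has the law of $Z^{-2}$, and (15) is stationary.

Reverse the indices and write (15) as $U_k=\omega_kU_{k-1}+1/\xi_k$, with $\omega_k=\xi_k'/\xi_k$. Put $\Pi_n=\sum_{k=1}^n\omega_1\cdots\omega_k$. Since $\mathbb E\log\omega<0$, $\Pi_n$ increases to a finite limit $\Pi$. For $\omega$ independent of $\mathcal R$, the identity above shows that $1+\omega\mathcal R$ has the law of $\mathcal R$. Iterating, $1+\Pi$ has the law of $\mathcal R$.

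**Laplace transform.** Let $\varphi_n=\mathbb Ee^{-t(U_1+\dots+U_n)}$. We have $U_1+\dots+U_n=U_0\Pi_n+Q_n$, with $U_0$ independent of $(\Pi_n,Q_n)$. Also $\mathbb Ee^{-tU_0}=e^{-\sqrt{2t}}$. Set $d(x)=\sqrt{x+1}-\sqrt x$. Stationarity gives

$$\begin{aligned}\varphi_n-\varphi_{n+1}&=\mathbb E\Big[\big(e^{-\sqrt{2t\Pi_n}}-e^{-\sqrt{2t(\Pi_n+1)}}\big)e^{-tQ_n}\Big]\\&=\sqrt{2t}\,\big(\mathbb E[d(\Pi_n)e^{-tQ_n}]+o(1)\big).\end{aligned}$$

Here $o(1)\to0$ as $t\to0$, uniformly in $n$, because $d\le1$ and $\Pi_n\le\Pi$.

Fix $m\le n$. Restart the chain from $0$ at time $m$, and let $Q_{m,n}$ be its sum up to time $n$. This sum is independent of $\Pi_m$. It differs from both $Q_n$ and $U_1+\dots+U_n$ by at most

$$U_1+\dots+U_m+U_m\sum_{k>m}\omega_{m+1}\cdots\omega_k,$$

which is finite and does not depend on $n$. Since $d$ is decreasing, uniformly in $n\ge m$,

$$\big|\mathbb E[d(\Pi_n)e^{-tQ_n}]-\varphi_n\,\mathbb Ed(\Pi)\big|\le2\,\mathbb E[d(\Pi_m)-d(\Pi)]+o(1).$$

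Take $t=s/L^2$ and $c=\mathbb Ed(\Pi)$. As $m$ is arbitrary,

$$\varphi_{n+1}=(1-c\sqrt{2s}/L)\varphi_n+\delta_n,\qquad\sum_{n<L}|\delta_n|\to0.$$

Hence $\varphi_L\to e^{-c\sqrt{2s}}$, the Laplace transform of $c^2/Z^2$.

**The constant.** Write $\mathcal R=1/\cos^2\vartheta$. The angle $\vartheta\in(0,\pi/2)$ has density $\frac{2\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}\sin^{N-2}\vartheta$. Also $d(\mathcal R-1)=\cos\vartheta/(1+\sin\vartheta)$. The substitution $u=\sin\vartheta$ gives $c=c_N$. ∎

## Appendix D: Products of Gaussian matrices at fixed width

**Proof of Lemma 4.** Write $\tilde v_\ell=a_\ell u_\ell+s_\ell|\tilde v_\ell|\,e_\ell$, where $e_\ell\perp u_\ell$ is a unit vector and $s_\ell\ge0$. Let $P^\perp$ project onto $u_{\ell+1}^\perp$. Then $s_{\ell+1}\le m_\ell s_\ell+\delta_{\ell+1}$, where

$$m_\ell=\frac{|P^\perp V_{\ell+1}e_\ell|}{|V_{\ell+1}\tilde v_\ell|/|\tilde v_\ell|},\qquad\delta_\ell=\frac{2|\tilde v_\ell-v_\ell|}{|v_\ell|}.$$

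The numerators of the $m_\ell$ are independent with law $\chi_{N-1}/\sqrt N$. The denominators are independent with law $\chi_N/\sqrt N$. Apply the strong law to each sequence separately. It gives $\Omega_\ell:=m_1\cdots m_{\ell-1}=e^{-c\ell+o(\ell)}$ with $c>0$. So

$$s_\ell\le\Omega_\ell\Big(s_1+\sum_{j\le\ell}\delta_j/\Omega_j\Big)$$

is exponentially small.

For large $\ell$, it follows that $a_\ell\ne0$ and

$$\frac{|v_{\ell+1}-a_\ell u_{\ell+1}|}{|a_\ell|\,|u_{\ell+1}|}\le2s_\ell\,\frac{\|V_{\ell+1}\|\,|u_\ell|}{|u_{\ell+1}|}.$$

The last fraction is subexponential. So the left side is exponentially small, and remains so with $\tilde v_{\ell+1}$ in place of $v_{\ell+1}$. Thus $|a_{\ell+1}/a_\ell-1|$ is exponentially small, and $a_\ell$ converges exponentially fast to a nonzero limit. ∎

**Proof of Lemma 5.** By rotation invariance, the $Y_j$ are identically distributed. It suffices to show that $\mathbb EY_0^{1/2}<\infty$.

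For a unit vector $v\perp u_0$, write $V_k\cdots V_1v=a_ku_k+t_k|u_k|e_k$, with $e_k\perp u_k$ a unit vector and $t_k\ge0$. Given the past, $V_{k+1}u_k$ and $V_{k+1}e_k$ are independent Gaussian vectors. So, conditionally on the past, $t_{k+1}/t_k$ has law $\chi_{N-1}/\chi_N$ and $(a_{k+1}-a_k)/t_k$ has law $Z/\chi_N$. In each ratio, the numerator and denominator are independent.

Now $\mathbb E\chi_{N-1}\,\mathbb E\chi_N^{-1}=1$. By the strict Jensen inequality, $\mathbb Et_k^{1/2}$ decays geometrically. Subadditivity of the square root gives

$$\mathbb E\sup_k(|a_k|+t_k)^{1/2}\le C\sum_k\mathbb Et_k^{1/2}<\infty .$$

Summing over an orthonormal basis that contains $u_0$ bounds $\mathbb EY_0^{1/2}$. ∎
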